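# Private Density Estimation and Sunflowers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any exponential family with $d$ parameters can be learned to total variation error $\alpha$ from $O(d/\alpha^2)$ samples, whatever its base measure, sufficient statistic and parameter. We determine the worst-case cost of doing so under $(\epsilon,\delta)$-differential privacy. For $\delta\le(\alpha\epsilon/d)^2$, a sample of size
$$O\left(\frac{d}{\alpha^2}+\frac{d\log(1/\delta)}{\alpha\epsilon}\right)$$
suffices for every such family, and there is a family for which this is optimal up to a constant factor. The upper bound holds for every class of densities of pseudo-dimension $d$. The estimator is proper, and under misspecification its approximation factor can be made arbitrarily close to the optimal value $3$. As a consequence, mixtures of $k$ arbitrary Gaussians in $\mathbb R^p$ are privately learnable from a number of samples nearly linear in $kp^2$, for all $k$ and $p$. The main tool is a private selection rule for infinitely many candidates, whose privacy follows from the Erdős–Rado sunflower lemma.

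## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution $P$, which is modeled by an exponential family
$$f_\theta(x)=\exp\big(\theta^T\phi(x)-A(\theta)\big),\qquad \theta\in\Theta\subset\mathbb R^d, \tag{1}$$
of densities with respect to a measure $\mu$. The goal is to estimate $P$ in total variation. The minimum distance estimator has error $\alpha$ once $n\gtrsim d/\alpha^2$, and needs no condition on $\mu$, $\phi$ or $\Theta$ [29, 14].

We ask whether a guarantee of this generality survives differential privacy [15]. Two data sets are *neighbors* if they differ in one entry. A randomized estimator $M$ is *$(\epsilon,\delta)$-private* if
$$\mathbb P(M(S)\in E)\le e^{\epsilon}\,\mathbb P(M(S')\in E)+\delta$$
for all neighbors $S,S'$ and all events $E$.

The standard approach, due to Bun, Kamath, Steinke and Wu [13], selects privately from a cover of the model. The cover must be finite, or at least locally small, meaning that each small ball contains few of its elements. Locally small covers give nearly optimal bounds for unbounded Gaussians [1]. Results for other exponential families impose regularity conditions, such as bounded width for Ising models [31] or conditions on the sufficient statistic [30]. Covers alone cannot handle (1) in general. They fail for Gaussian mixtures [2], and we will see that they already fail for an exponential family with four parameters.

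Afzali et al. [3] recently proved that every learnable class of distributions is privately learnable, which answers the qualitative question. Our subject is the rate. To our knowledge, no bound linear in $d$ was known for an arbitrary family (1). A similar gap exists for mixtures of $k$ Gaussians in $\mathbb R^p$. About $kp^2$ samples suffice without privacy [7]. With privacy, the bound $k^2p^4$ of [4] was improved by Ashtiani, Majid and Narayanan [8] to roughly
$$kp^2+k^{1.5}p^{1.75}+k^2p, \tag{2}$$
and to a bound linear in $k$ when $p=1$.

This paper makes three contributions.

1. We give a private selection rule for a countable set of candidates, each summarized by a finite set (Theorem 2.1). Its error depends on the size of the summaries and not on the number of candidates.
2. We show that every class of densities of pseudo-dimension $d$, and so every family (1), can be learned privately, properly and agnostically from $O\big(\frac d{\alpha^2}+\frac{d}{\alpha\epsilon}\log\frac{d}{\alpha\delta}\big)$ samples (Theorem 3.1). A matching lower bound holds for an explicit exponential family (Theorem 3.2).
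3. We extend the upper bound to mixtures (Theorem 4.1). For Gaussian components, this removes the last two terms of (2), up to logarithmic factors.

Several ingredients come from earlier work. We score candidates by the TV-Learning objective of Gao, Liu, Yao and Zhu [17], a relative of the criteria in [29, 22, 9]. Our selection rule modifies the exponential mechanism [23] by restricting it to data-dependent candidates. The choosing mechanism [10] has this feature too. So does the structural exponential mechanism of Moran and Yan [24], which uses a rank on the candidates to learn Littlestone classes and subspaces, and is the closest mechanism to ours that we know. Preferring candidates that cannot be simplified is related to irreducibility in [18]. Closing a set system under sunflower kernels goes back to Razborov [25]. Representing a density by the Poisson points under its graph is a standard coupling device [6], used in the study of stable learning in [21]. The successive refinement of a private estimate appears, for example, in [11].

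Section 2 develops the selection rule, and Section 3 applies it to density estimation. Section 4 treats mixtures. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

*Notation.* The sample space $\mathcal X$ carries a countably generated $\sigma$-field and a $\sigma$-finite measure $\mu$. We write $P_f$ for the distribution with density $f$, $P_S$ for the empirical distribution of $S$, and $P\psi=\int\psi\,dP$. Total variation distance is denoted by $\mathsf{TV}$. The *pseudo-dimension* of a class $\mathcal F$ is the VC dimension of the sets $\{(x,s):s<f(x)\}$, $f\in\mathcal F$. Replacing $<$ by $\le$ does not change it, because the heights of a finite shattered set can be moved slightly. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, $d\ge1$, $\epsilon,\gamma\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$.

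Since $L^1(\mu)$ is separable, every class of densities has a countable subclass that is dense in total variation. Passing to it preserves the distance from $P$ to the class and does not increase the pseudo-dimension. We therefore take $\mathcal F$ to be countable, with a fixed enumeration.

## 2 Private Selection and Sunflowers

### 2.1 A Minimum Distance Score

For $f,g\in\mathcal F$, let $\psi_{g,f}=\frac12\operatorname{sign}(g-f)$. The *score* of $f$ on a data set $S\in\mathcal X^n$ is
$$\rho(f,S)=\sup_{g\in\mathcal F}\,(P_S-P_f)\psi_{g,f}. \tag{3}$$
This is the TV-Learning objective of [17], with ties split evenly. It lies in $[0,1]$, and it changes by at most $1/n$ between neighbors. Since $\psi_{f,g}=-\psi_{g,f}$, every data set satisfies
$$\mathsf{TV}(f,g)=(P_S-P_f)\psi_{g,f}+(P_S-P_g)\psi_{f,g}\le\rho(f,S)+\rho(g,S). \tag{4}$$

Densities of small score are therefore close to each other. Releasing one of them is still a problem. There may be infinitely many, each placing a little mass in a different location, and that location can reveal a single observation. We will release only a part that many of them have in common.

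### 2.2 The Sunflower Mechanism

In this subsection, $\mathcal F'$ is any nonempty countable set, and $\rho(f,S)\in[0,1]$ is any score that changes by at most $1/n$ between neighbors. Each $f\in\mathcal F'$ has a *label* $\ell(f)\in\{1,\dots,K\}$ and a *sketch* $T(f)$. The sketch is a subset of a countable set $\Omega$, of size at most $m$, where $m\ge1$. Labels and sketches do not depend on the data.

Distinct sets $U_1,\dots,U_N$ form a *sunflower* with *kernel* $V$ if $U_i\cap U_j=V$ for all $i\ne j$. Call a family of sets *closed* if, whenever $m+1$ of its members form a sunflower, it also contains the kernel. Let $\operatorname{cl}(\mathcal A)$ be the smallest closed family containing $\mathcal A$. We extend the score to pairs consisting of a label $c$ and a set $U$:
$$\bar\rho(c,U;S)=\inf\Big\{t:\ U\in\operatorname{cl}\{T(f):\ell(f)=c,\ \rho(f,S)\le t\}\Big\}, \tag{5}$$
with $\inf\emptyset=\infty$. A pair $(c,U)$ is *$S$-minimal* if its extended score is finite and
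$$\bar\rho(c,V;S)>\bar\rho(c,U;S)\quad\text{for all }V\subsetneq U.$$

Put $L=12m^2/\delta$. The *sunflower mechanism* draws an $S$-minimal pair $(c,U)$ with probability proportional to
$$w_S(c,U)=L^{-|U|}\exp\Big(-\frac{\epsilon n}{2}\,\bar\rho(c,U;S)\Big). \tag{6}$$
It then returns the first $\widehat f\in\mathcal F'$ with $\ell(\widehat f)=c$ and $U\subset T(\widehat f)$. This last step does not use the data.

**Theorem 2.1.** *The sunflower mechanism is well defined and $(\epsilon,\delta)$-private. For every $S$ and every $f^*\in\mathcal F'$, with probability at least $1-\beta$ there exists $g\in\mathcal F'$ such that*
$$\ell(g)=\ell(\widehat f),\qquad T(g)\cap T(f^*)\subset T(\widehat f), \tag{7}$$
*and*
$$\rho(g,S)\le\rho(f^*,S)+\frac{2}{\epsilon n}\left(|T(f^*)|\log\frac{12m^2}{\delta}+\log\frac{2K}{\beta}\right). \tag{8}$$

The theorem does not bound the score of $\widehat f$ itself. It says that $\widehat f$ captures as much of the sketch of $f^*$ as some candidate of small score does.

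### 2.3 From Sets to Densities

To see why this is enough, let $\lambda$ be the product of $\mu$ and Lebesgue measure on $\mathcal X\times(0,\infty)$, and let
$$G(f)=\{(x,s):0<s<f(x)\}.$$
All these sets have measure one, so
$$\mathsf{TV}(f^*,f)=\lambda\big(G(f^*)\setminus G(f)\big). \tag{9}$$
Thus $f$ is close to $f^*$ as soon as $G(f)$ covers most of $G(f^*)$. It does not matter where $f$ puts the rest of its mass. Coverage can be measured with a Poisson process whose intensity is proportional to $\lambda$, and this process can be drawn without the data.

## 3 Private Density Estimation

### 3.1 Results for Classes of Finite Pseudo-Dimension

Let $\mathcal F$ have pseudo-dimension at most $d$. The following step improves a current estimate $f_0$. Labels describe a candidate under the graph of $f_0$, and sketches describe it above the graph.

**Algorithm 1 (one refinement step).**

*Input:* data $S$, a density $f_0\in\mathcal F$, a scale $r\in(0,1]$, a number $\kappa\in(0,1/16]$, and $\epsilon,\delta,\beta$.

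1. Set $D=d+\log(e/\beta)$, $\nu=4C_0^2D/(\kappa^2r)$ and $m=\lceil4\nu\rceil$, where $C_0$ is the constant in Lemma 6.4. Let $R=G(f_0)$.
2. Choose a maximal $(\kappa r/2)$-separated subset of $\mathcal F$ for the pseudometric $\lambda\big((G(f)\triangle G(g))\cap R\big)$. Label each $f$ by the first element of this subset within distance $\kappa r/2$.
3. Draw a Poisson process $\Pi$ of intensity $\nu\lambda$ on the complement of $R$. Set $T(f)=\Pi\cap G(f)$ and $\mathcal F'=\{f\in\mathcal F:|T(f)|\le m\}$.
4. Run the sunflower mechanism on $\mathcal F'$ with the score (3), and return its output $\widehat f$.

The class $\mathcal F'$ is nonempty because $T(f_0)=\emptyset$.

**Proposition 3.1.** *For every fixed $f_0$, Algorithm 1 is $(\epsilon,\delta)$-private. There is a universal constant $C$ such that, if*
$$n\ge\frac{CD}{\kappa^3r\epsilon}\log\frac{D}{\kappa r\delta}, \tag{10}$$
*then for every $S$ and every $f^*\in\mathcal F$, with probability at least $1-\beta$,*
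$$\mathsf{TV}(f^*,\widehat f)\le2\rho(f^*,S)+4\kappa\big(\mathsf{TV}(f^*,f_0)+r\big).$$

The proposition does not assume that $f_0$ is within distance $r$ of $f^*$. We can therefore iterate it at decreasing scales without knowing how well the model fits.

**Theorem 3.1.** *Let $\mathcal F$ be any class of densities of pseudo-dimension at most $d$, and let $D=d+\log(e/\beta)$. Suppose that*
$$n\ge C\left(\frac{D}{\alpha^2}+\frac{D}{\gamma^3\alpha\epsilon}\log\frac{D}{\gamma\alpha\delta}\right), \tag{11}$$
*where $C$ is a universal constant. Then there is an $(\epsilon,\delta)$-private estimator $\widehat f\in\mathcal F$ such that, for i.i.d. observations from any distribution $P$,*
$$\mathsf{TV}(P,P_{\widehat f})\le(3+\gamma)\inf_{f\in\mathcal F}\mathsf{TV}(P,P_f)+\alpha$$
*with probability at least $1-\beta$.*

Even without privacy, no proper estimator has an approximation factor below $3$ in general [12]. The proof uses the sampling assumption only to bound the score of one density. Hence, if an adversary inspects the sample and replaces a fraction $\eta$ of it, the error bound grows by at most $(2+\gamma)\eta$.

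### 3.2 Results for Exponential Families

The logarithms of the densities (1) lie in a vector space of dimension at most $d+1$. Their pseudo-dimension is therefore at most $d+1$, and exponentiation does not increase it. So Theorem 3.1 applies to every exponential family. Examples are the Gamma, Dirichlet and Wishart families with unrestricted parameters, and Gaussians truncated to an arbitrary known set. For Ising models on $p$ spins, the sample size is nearly linear in $p^2$ at every temperature.

For the lower bound, let $\mathcal E_d$ be the family on $\mathbb Z$ given by
$$f_\theta(x)\propto\exp(\theta_1x+\theta_2x^2+\dots+\theta_dx^d),$$
where $\theta$ ranges over all vectors for which the right side is summable.

**Theorem 3.2.** *Let $d\ge4$, and let $\alpha$ be smaller than a universal constant. Suppose that an $(\epsilon,\delta)$-private estimator, proper or not, has total variation error at most $\alpha$ with probability at least $2/3$ under every member of $\mathcal E_d$. Then*
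$$n\gtrsim\frac d{\alpha^2}+\frac{d}{\alpha\epsilon}\log\Big(1+\frac{\epsilon}{5\delta}\Big).$$

When $\delta\le(\alpha\epsilon/d)^2$ and $\beta,\gamma$ are constants, the logarithms in both theorems are of order $\log(1/\delta)$. In this range, the worst-case private sample complexity of a $d$-dimensional exponential family is
$$n\asymp\frac d{\alpha^2}+\frac{d\log(1/\delta)}{\alpha\epsilon}.$$

The product $d\log(1/\delta)$ distinguishes general exponential families from Gaussians, for which $\log(1/\delta)$ enters additively [1]. It reflects the failure of locally small covers. Write $\Delta_a$ for the point mass at $a$. The proof shows that the closure of $\mathcal E_4$ contains $(1-w)\Delta_0+w\Delta_a$ for all $a\neq0$. These infinitely many distributions are at distance $w$ from $\Delta_0$ and from each other.

## 4 Mixture Models

Let $\mathcal F_k$ be the class of all mixtures of $k$ members of $\mathcal F$. We do not need to bound the pseudo-dimension of $\mathcal F_k$ itself. Theorem 3.1 tolerates misspecification, so it is enough to approximate $\mathcal F_k$ by a class of small pseudo-dimension. Lemma 6.5 constructs one.

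**Theorem 4.1.** *If $\mathcal F$ has pseudo-dimension at most $d$, then Theorem 3.1 holds for $\mathcal F_k$ with*
$$D=kd\log(2k/\alpha)+\log(e/\beta).$$
*The estimator takes its values in $\mathcal F_k$.*

Nondegenerate Gaussians in $\mathbb R^p$ form an exponential family of dimension $p(p+3)/2$. Their $k$-component mixtures can therefore be learned privately and agnostically from
$$\widetilde O\left(\frac{kp^2}{\alpha^2}+\frac{kp^2\log(1/\delta)}{\alpha\epsilon}\right)$$
samples, for constant $\beta$ and $\gamma$. Here $\widetilde O$ hides logarithms of $k$, $p$ and $1/\alpha$. No bounds on the means, covariances or weights are required, and neither is separation.

Since $\widetilde\Omega(kp^2/\alpha^2)$ samples are necessary without privacy [7], the dependence on $(k,p)$ is optimal up to logarithms. The bound (2) has this property when $p\gtrsim k^2$. For small $k$, the bound of [8] has a better dependence on $\delta$ than ours.

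## 5 Discussions

**Density Estimation and Classification.** Finite VC dimension does not suffice for private classification, as thresholds on the real line show [5]. By Theorem 3.1, finite pseudo-dimension does suffice for private density estimation. The difference is that classification error is measured under an unknown marginal distribution, while the error (9) is measured by the known measure $\lambda$. Our result accordingly does not cover conditional models, such as logistic regression with an unknown design.

**Remaining Questions.** The results concern sample complexity only. The mechanism involves infima over the whole model, and we make no claim about running time. The upper and lower bounds differ by a logarithmic factor when $\delta$ is large. We have not optimized the dependence on $\beta$, and we do not know whether the factor $3$ can be attained exactly at the same sample size. Finally, Theorem 3.2 is a worst-case statement. It would be useful to identify the property of a given family that determines the coefficient of $\log(1/\delta)$.

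## 6 Proofs

We use four classical results.

- **(F1)** Any family of more than $j!\,m^j$ distinct sets of size $j$ contains a sunflower with $m+1$ members [16].
- **(F2)** For a countable class of sets of VC dimension at most $d$, the empirical measure $Q_N$ of $N$ i.i.d. draws from $Q$ satisfies $\sup_B|Q_N(B)-Q(B)|\lesssim\sqrt{(d+t)/N}$ with probability at least $1-e^{-t}$ [14, Chapters 2–4].
- **(F3)** For a probability measure $Q$, an $\eta$-separated subfamily of a class of VC dimension at most $d$, in the pseudometric $Q(B\triangle B')$, has at most $e(d+1)(2e/\eta)^d$ members [20].
- **(F4)** A class of VC dimension at most $d$ has at most $(eN/d)^d$ traces on $N\ge d$ points [26, 27, 28].

We also use the post-processing, adaptive composition and group privacy properties of differential privacy [15]. Every member of a closure arises from finitely many kernel operations. Thus all quantities in Algorithm 1 are obtained by countably many operations and are measurable.

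### 6.1 Auxiliary Lemmas

**Lemma 6.1.** *If $U\in\operatorname{cl}(\mathcal A)$ and $|W|\le m$, then there is $T\in\mathcal A$ with $U\subset T$ and $T\cap W\subset U$.*

*Proof.* Fix $W$, and let $\mathcal B$ be the family of sets $U$ for which such a $T$ exists. It contains $\mathcal A$, so it suffices to show that it is closed.

Let $U_1,\dots,U_{m+1}\in\mathcal B$ be a sunflower with kernel $V$. The $m+1$ sets $U_i\setminus V$ are disjoint, so one of them does not meet $W$. For that $i$, take $T\in\mathcal A$ with $U_i\subset T$ and $T\cap W\subset U_i$. Then $V\subset T$ and $T\cap W\subset U_i\cap W\subset V$. Hence $V\in\mathcal B$. ∎

**Lemma 6.2.** *The extended score (5) has the following properties.*

*(a) The set of pairs with finite score does not depend on $S$. On this set, $|U|\le m$ and $0\le\bar\rho\le1$, and $\bar\rho$ changes by at most $1/n$ between neighbors.*

*(b) If $(c,U)$ has finite score, there is an $S$-minimal pair $(c,V)$ with $V\subset U$ and $\bar\rho(c,V;S)\le\bar\rho(c,U;S)$.*

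*(c) For any $c$, $V$ and $j\ge0$, at most $m^{2j}$ $S$-minimal pairs $(c,U)$ satisfy $V\subset U$ and $|U\setminus V|=j$.*

*Proof.* Write $\mathcal A_t(S)=\{T(f):\ell(f)=c,\ \rho(f,S)\le t\}$. This family increases with $t$. It is empty for $t<0$, and it does not depend on $t$ or $S$ for $t\ge1$. For neighbors, $\mathcal A_t(S)\subset\mathcal A_{t+1/n}(S')$. Taking closures preserves inclusions, and by Lemma 6.1 every member of a closure is contained in a sketch. This proves (a).

For (b), take $V$ minimal under inclusion among the subsets of $U$ with score at most $\bar\rho(c,U;S)$. Every proper subset of $V$ has score greater than $\bar\rho(c,U;S)$, and so greater than $\bar\rho(c,V;S)$.

For (c), we may assume $1\le j\le m$. Suppose that there are more than $m^{2j}\ge j!\,m^j$ such sets $U$. Applying (F1) to the sets $U\setminus V$ gives $U_1,\dots,U_{m+1}$ among them that form a sunflower. They are distinct and have equal size, so their kernel $V'$ is a proper subset of each. For any $t>\max_i\bar\rho(c,U_i;S)$, the family $\operatorname{cl}(\mathcal A_t(S))$ contains every $U_i$, and hence contains $V'$. Therefore
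$$\bar\rho(c,V';S)\le\max_i\bar\rho(c,U_i;S).$$
The pair that attains this maximum is not $S$-minimal, a contradiction. ∎

**Lemma 6.3.** *Let $\mathcal F$ have pseudo-dimension at most $d$, fix $f^*\in\mathcal F$, and put $D=d+\log(e/\beta)$. For $S\sim P^n$, with probability at least $1-\beta/2$,*
$$\rho(f^*,S)\le\mathsf{TV}(P,P_{f^*})+C\sqrt{D/n}.$$

*Proof.* Since $|\psi_{g,f^*}|\le1/2$, we have $(P-P_{f^*})\psi_{g,f^*}\le\mathsf{TV}(P,P_{f^*})$. Moreover,
$$2\psi_{g,f^*}=\mathbb I\{g>f^*\}+\mathbb I\{g\ge f^*\}-1.$$
If the sets $\{g>f^*\}$ shatter points $x_i$, then the subgraphs of $\mathcal F$ shatter the points $(x_i,f^*(x_i))$. These sets therefore have VC dimension at most $d$, and the same holds for the sets $\{g\ge f^*\}$. Two applications of (F2) bound $\sup_g(P_S-P)\psi_{g,f^*}$. ∎

**Lemma 6.4.** *Let $\lambda(A)=u<\infty$, and let $\mathcal C$ be a countable class of subsets of $A$ of VC dimension at most $d$. Let $\Pi$ be a Poisson process of intensity $\nu\lambda$ on $A$, and put $D=d+\log(e/\beta)$. For a universal constant $C_0\ge1$, with probability at least $1-\beta/2$,*
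$$\sup_{B\in\mathcal C}\big||\Pi\cap B|-\nu\lambda(B)\big|\le C_0\big(\sqrt{\nu uD}+D\big).$$

*Proof.* Assume $u>0$, as the other case is trivial. The number $N=|\Pi|$ is Poisson with mean $\nu u$. By Bernstein's inequality, $|N-\nu u|\lesssim\sqrt{\nu uD}+D$ with probability at least $1-\beta/4$. On this event, $N\lesssim\nu u+D$.

Given $N$, the points are i.i.d. with law $\lambda/u$ on $A$. By (F2), with probability at least $1-\beta/4$,
$$\sup_{B\in\mathcal C}\big||\Pi\cap B|-N\lambda(B)/u\big|\lesssim\sqrt{ND}.$$
Since $\lambda(B)/u\le1$, the triangle inequality completes the proof. ∎

**Lemma 6.5.** *Let $\mathcal F$ have pseudo-dimension at most $d$, and let $0<a\le1/4$. To each $f\in\mathcal F_k$ one can assign a density $\widetilde f$ with $\mathsf{TV}(f,\widetilde f)\le2a$, so that $\{\widetilde f:f\in\mathcal F_k\}$ has pseudo-dimension $O(kd\log(k/a))$.*

*Proof.* Let $b=\lceil k/a\rceil$. For $f=\sum_{i=1}^kw_if_i$, define
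$$g_i=\frac{\lfloor bw_i\rfloor}{b}f_i,\qquad M=\max_ig_i,\qquad \tau=\frac{2^{\lfloor\log_2M\rfloor}}b,\qquad h=\sum_{i=1}^k\tau\lfloor g_i/\tau\rfloor,$$
with $h(x)=0$ when $M(x)=0$. Since $k\tau\le aM$, we have $(1-a)\sum_ig_i\le h\le f$. Hence
$$Z=\int h\,d\mu\ge(1-a)^2\ge1-2a\ge\tfrac12.$$
Set $\widetilde f=h/Z$. Both $f$ and $\widetilde f$ dominate $h$, so $\mathsf{TV}(f,\widetilde f)\le1-Z\le2a$.

Suppose that $N\ge kd$ points $(x_j,s_j)$ are shattered. Their heights must be nonnegative, and after raising them slightly we may assume $s_j>0$. Let $y_j$ be the power of two with $s_j/(4k)<y_j\le s_j/(2k)$. Define the *record* of $f$ as the list of outcomes of the comparisons
$$g_i(x_j)\ge l\,y_j/b,\qquad i\le k,\quad j\le N,\quad 1\le l\le8kb.$$
There are $b+1$ choices for each rounded weight. By (F4), the number of records is at most $(b+1)^k(8ekbN/d)^{kd}$.

For each $j$, the record determines which of the following cases holds.

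- If $M(x_j)\ge8ky_j$, then $\widetilde f(x_j)\ge\frac34M(x_j)>s_j$.
- If $M(x_j)<y_j$, then $\widetilde f(x_j)\le2kM(x_j)<s_j$.
- Otherwise, the record determines every $\lfloor bg_i(x_j)/y_j\rfloor$. Each power of two that is at least $y_j$ is an integer multiple of $y_j/b$, so the record determines $\tau(x_j)$. As $\tau(x_j)$ is itself an integer multiple of $y_j/b$, the record also determines $h(x_j)$.

With the record fixed, only $Z$ is free, and varying it produces at most $N+1$ patterns. Thus
$$2^N\le(N+1)(b+1)^k(8ekbN/d)^{kd}.$$
For $z=N/(kd)\ge1$, this gives $z\lesssim\log z+\log(kb)$. Therefore $z\lesssim\log(k/a)$. ∎

### 6.2 Proofs of the Main Results

**Proof of Theorem 2.1.** Let $\mathcal M_S$ be the set of $S$-minimal pairs. Write $w_S(E)$ for the total weight of a set $E$ of pairs, and let $Z_S=w_S(\mathcal M_S)$. Lemma 6.2(c), with $V=\emptyset$, gives
$$\sum_{(c,U)\in\mathcal M_S}L^{-|U|}\le K\sum_{j\ge0}(m^2/L)^j\le2K. \tag{12}$$
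The pair $(\ell(f^*),T(f^*))$ has extended score at most $\rho(f^*,S)$. By Lemma 6.2(b),
$$Z_S\ge L^{-|T(f^*)|}\exp\big(-\epsilon n\rho(f^*,S)/2\big). \tag{13}$$
So $0<Z_S<\infty$. The returned element $\widehat f$ exists by Lemma 6.1, and the mechanism is well defined.

*Privacy.* By post-processing, it suffices to consider the pair $(c,U)$. Let $S,S'$ be neighbors. By Lemma 6.2(a), the ratio $w_S/w_{S'}$ lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$ on all pairs of finite score. We claim that
$$w_S(\mathcal M_S\setminus\mathcal M_{S'})\le\frac\delta2Z_S. \tag{14}$$

Take $(c,U)\in\mathcal M_S\setminus\mathcal M_{S'}$. There is $V\subsetneq U$ with $\bar\rho(c,V;S')\le\bar\rho(c,U;S')$, and hence
$$\bar\rho(c,V;S)\le\bar\rho(c,U;S)+2/n.$$
By Lemma 6.2(b), we may shrink $V$ so that this inequality still holds and $(c,V)\in\mathcal M_S$. Then
$$w_S(c,U)\le e^{\epsilon}L^{-|U\setminus V|}\,w_S(c,V).$$
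Assign $(c,U)$ to one such $(c,V)$. By Lemma 6.2(c), each $(c,V)$ is assigned at most $m^{2j}$ pairs with $|U\setminus V|=j$. Summing gives
$$w_S(\mathcal M_S\setminus\mathcal M_{S'})\le e^{\epsilon}Z_S\sum_{j\ge1}(m^2/L)^j\le\frac{6m^2}{L}Z_S,$$
which is (14).

Applying (14) with $S$ and $S'$ exchanged, we obtain
$$Z_S\ge w_S(\mathcal M_S\cap\mathcal M_{S'})\ge e^{-\epsilon/2}(1-\delta/2)Z_{S'}.$$
Let $\pi_S$ be the law of the selected pair. For any set $E$ of pairs,
$$\pi_S(E)\le\frac\delta2+\frac{w_S(E\cap\mathcal M_S\cap\mathcal M_{S'})}{Z_S}\le\frac\delta2+\frac{e^{\epsilon}\,\pi_{S'}(E)}{1-\delta/2}.$$
Multiplying by $1-\delta/2$ and using $\pi_S(E)\le1$ yields $\pi_S(E)\le e^\epsilon\pi_{S'}(E)+\delta$.

*Accuracy.* Let $t$ be the right side of (8). By (12) and (13),
$$\pi_S\{\bar\rho\ge t\}\le2K\,L^{|T(f^*)|}\exp\Big(-\frac{\epsilon n}2\big(t-\rho(f^*,S)\big)\Big)=\beta.$$
Outside this event, the selected pair satisfies $U\in\operatorname{cl}\{T(f):\ell(f)=c,\ \rho(f,S)\le t\}$. Apply Lemma 6.1 with $W=T(f^*)$. It provides $g$ with $\ell(g)=c$, $\rho(g,S)\le t$ and $T(g)\cap T(f^*)\subset U$. Since $\ell(\widehat f)=c$ and $U\subset T(\widehat f)$, both (7) and (8) hold. ∎

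**Proof of Proposition 3.1.** The restriction of $\lambda$ to $R$ is a probability measure. By (F3), the number $K$ of labels satisfies $\log K\lesssim d\log(1/(\kappa r))$. Steps 1–3 do not use the data. For each realization of $\Pi$, Step 4 is $(\epsilon,\delta)$-private by Theorem 2.1. Averaging over $\Pi$ preserves privacy.

For accuracy, put $A=G(f^*)\setminus R$. By (9), $u=\lambda(A)=\mathsf{TV}(f^*,f_0)$. Our choice of $\nu$ gives
$$C_0\big(\sqrt{\nu uD}+D\big)\le\frac{\kappa\nu}2\sqrt{ur}+\frac{\kappa\nu r}4\le\kappa\nu(u+r).$$
Apply Lemma 6.4 to the sets $A\cap G(f)$, and note that $\Pi\cap A\cap G(f)=T(f^*)\cap T(f)$. With probability at least $1-\beta/2$,
$$\left|\frac{|T(f^*)\cap T(f)|}{\nu}-\lambda\big(A\cap G(f)\big)\right|\le\kappa(u+r)\quad\text{for all }f\in\mathcal F. \tag{15}$$
Fix a realization of $\Pi$ for which (15) holds. Taking $f=f^*$ gives $|T(f^*)|\le2\nu(u+r)\le m$, so $f^*\in\mathcal F'$.

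Let $\Lambda=\log(D/(\kappa r\delta))$. Then
$$\log(12m^2/\delta)\lesssim\Lambda,\qquad \log(4K/\beta)\lesssim D\Lambda\le\nu r\Lambda.$$
By Theorem 2.1, with probability at least $1-\beta/2$ there is $g$ satisfying (7) and
$$\rho(g,S)-\rho(f^*,S)\lesssim\frac{\nu\Lambda}{\epsilon n}(u+r).$$
If the constant in (10) is large enough, this difference is at most $\kappa(u+r)$. By (4),
$$\mathsf{TV}(f^*,g)\le2\rho(f^*,S)+\kappa(u+r). \tag{16}$$

We compare $\widehat f$ with $g$ separately inside and outside $R$. They have the same label, so
$$\lambda\big((G(f^*)\cap R)\setminus G(\widehat f)\big)\le\lambda\big((G(f^*)\cap R)\setminus G(g)\big)+\kappa r.$$
By (7), $|T(f^*)\cap T(\widehat f)|\ge|T(f^*)\cap T(g)|$. Using (15) for both densities gives
$$\lambda\big(A\setminus G(\widehat f)\big)\le\lambda\big(A\setminus G(g)\big)+2\kappa(u+r).$$
Adding these inequalities and using (9), we get
$$\mathsf{TV}(f^*,\widehat f)\le\mathsf{TV}(f^*,g)+3\kappa(u+r).$$
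Together with (16), this proves the proposition. ∎

**Proof of Theorem 3.1.** Put $\kappa=\gamma/16$ and $J=\lceil\log_2(4/\alpha)\rceil$, and define
$$r_i=2^{i-J},\qquad\epsilon_i=\frac{\epsilon}{4}2^{-i/2},\qquad\delta_i=\delta2^{-i-1},\qquad\beta_i=\beta2^{-i-2}.$$
Then $\alpha/8<r_0\le\alpha/4$. Let $f^{(J+1)}$ be the first member of $\mathcal F$. For $i=J,J-1,\dots,0$, obtain $f^{(i)}$ by running Algorithm 1 from $f^{(i+1)}$ with parameters $(r_i,\kappa,\epsilon_i,\delta_i,\beta_i)$. Every run uses the same data and fresh randomness. The estimator is $\widehat f=f^{(0)}$. Since $\sum_i\epsilon_i\le\epsilon$ and $\sum_i\delta_i\le\delta$, it is $(\epsilon,\delta)$-private by adaptive composition.

We next check (10) in round $i$. We have
$$d+\log(e/\beta_i)\lesssim(1+i)D,\qquad r_i\delta_i=r_0\delta/2,\qquad r_i\epsilon_i=2^{i/2}r_0\epsilon/4.$$
The sample size required in that round is therefore at most a universal constant times
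$$(1+i)^2\,2^{-i/2}\cdot\frac{D}{\gamma^3\alpha\epsilon}\log\frac D{\gamma\alpha\delta}.$$
The factor $(1+i)^22^{-i/2}$ is bounded, so (11) suffices for all rounds.

Fix $S$ and $f^*$, and write $\rho^*=\rho(f^*,S)$ and $u_i=\mathsf{TV}(f^*,f^{(i)})$. Apply Proposition 3.1 conditionally on the preceding rounds, and take a union bound. With probability at least $1-\beta/2$,
$$u_i\le2\rho^*+\frac\gamma4(u_{i+1}+r_i)\qquad\text{for }0\le i\le J.$$
On this event, $u_i\le(2+\gamma)\rho^*+r_i$ for all $i$. Indeed, this holds for $i=J+1$ because $r_{J+1}=2$. If it holds for $i+1$, then
$$u_i\le\Big(2+\frac{\gamma(2+\gamma)}4\Big)\rho^*+\frac{3\gamma}4r_i\le(2+\gamma)\rho^*+r_i.$$
In particular,
$$\mathsf{TV}(f^*,\widehat f)\le(2+\gamma)\rho(f^*,S)+\alpha/4. \tag{17}$$

Finally, let $\mathrm{opt}=\inf_f\mathsf{TV}(P,P_f)$, and choose $f^*$ with $\mathsf{TV}(P,P_{f^*})\le\mathrm{opt}+\alpha/16$. By Lemma 6.3 and (11), with probability at least $1-\beta/2$ we have $\rho(f^*,S)\le\mathsf{TV}(P,P_{f^*})+\alpha/6$. Combining this with (17) gives
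$$\mathsf{TV}(P,P_{\widehat f})\le(3+\gamma)\Big(\mathrm{opt}+\frac\alpha{16}\Big)+\frac\alpha2+\frac\alpha4\le(3+\gamma)\,\mathrm{opt}+\alpha.\qquad∎$$

**Proof of Theorem 3.2.** Let $k=\lfloor d/2\rfloor-1$, so that $k\ge d/5$. We first show that every distribution $p$ on $\mathbb Z$ whose support $I$ has at most $k+1$ points is a limit of members of $\mathcal E_d$.

Let $q$ be the polynomial of degree less than $|I|$ that equals $\log p$ on $I$. For $t\ge1$, the density proportional to
$$\exp\Big(q(x)-t\prod_{a\in I}(x-a)^2\Big)$$
belongs to $\mathcal E_d$. By dominated convergence, it tends to $p$ in total variation as $t\to\infty$. Since $n$ is fixed, the estimator $\widehat Q$ has error at most $2\alpha$ with probability at least $2/3$ under every such $p$. The classical lower bound for distributions on $k+1$ points then gives $n\gtrsim k/\alpha^2$; see, for example, [19].

The second term follows from group privacy. A bound of the same form is proved for Gaussian mixtures in [8]. Let $w=8\alpha$. Draw $a_1,\dots,a_k$ independently and uniformly from $k$ disjoint sets of $M$ positive integers each, and draw $S$ from
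$$(1-w)\Delta_0+\frac wk\sum_{i=1}^k\Delta_{a_i}.$$
Let $H(S)=\{x:\widehat Q(\{x\})\ge w/(2k)\}$, a set of size at most $2k/w$. When the error is at most $2\alpha=w/4$, this set contains at least half of the $a_i$. Hence $\mathbb P(a_i\in H(S))\ge1/3$ for some $i$.

Form $S'$ by replacing each occurrence of $a_i$ in $S$ with $0$. Then $S'$ is independent of $a_i$, so
$$\mathbb P(a_i\in H(S'))\le\frac{2k}{wM}.$$
By Markov's inequality, $S$ and $S'$ differ in at most $h=10nw/k$ entries with probability at least $9/10$. Applying group privacy conditionally on the atoms and on $S$, we obtain
$$\frac13\le\frac1{10}+e^{h\epsilon}\frac{2k}{wM}+\delta\,\frac{e^{h\epsilon}-1}{\epsilon}.$$
Letting $M\to\infty$ gives $e^{h\epsilon}\ge1+\epsilon/(5\delta)$. Equivalently,
$$n\ge\frac{k}{80\alpha\epsilon}\log\Big(1+\frac\epsilon{5\delta}\Big).\qquad∎$$

**Proof of Theorem 4.1.** Take $a=\alpha/20$ in Lemma 6.5. Apply Theorem 3.1, with accuracy $\alpha/2$, to the class $\{\widetilde f:f\in\mathcal F_k\}$. Replace the output by a member of $\mathcal F_k$ within distance $2a$, chosen by a rule that does not use the data. This preserves privacy. With $\mathrm{opt}=\inf_{f\in\mathcal F_k}\mathsf{TV}(P,P_f)$, the error is at most
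$$(3+\gamma)(\mathrm{opt}+2a)+\frac\alpha2+2a\le(3+\gamma)\,\mathrm{opt}+\alpha$$
with probability at least $1-\beta$. ∎

## References

[1] I. Aden-Ali, H. Ashtiani and G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. *ALT*, 2021.

[2] I. Aden-Ali, H. Ashtiani and C. Liaw. Privately learning mixtures of axis-aligned Gaussians. *NeurIPS*, 2021.

[3] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

[4] M. Afzali, H. Ashtiani and C. Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. *ALT*, 2024.

[5] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[6] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.

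[7] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

[8] H. Ashtiani, M. Majid and S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. *NeurIPS*, 2024.

[9] Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probability Theory and Related Fields*, 2021.

[10] A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *Theory of Computing*, 2016.

[11] S. Biswas, Y. Dong, G. Kamath and J. Ullman. CoinPress: practical private mean and covariance estimation. *NeurIPS*, 2020.

[12] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[13] M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.

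[14] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[15] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

[16] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 1960.

[17] C. Gao, J. Liu, Y. Yao and W. Zhu. Robust estimation and generative adversarial nets. arXiv:1810.02030, 2018.

[18] B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

[19] Y. Han, J. Jiao and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 2015.

[20] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 1995.

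[21] A. Kalavasis, A. Karbasi, S. Moran and G. Velegkas. Statistical indistinguishability of learning algorithms. *ICML*, 2023.

[22] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

[23] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[24] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[25] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 1985.

[26] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

[27] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 1972.

[28] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

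[29] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[30] M. Zampetakis and F. Zhou. Private statistical estimation via truncation. arXiv preprint, 2025.

[31] H. Zhang, G. Kamath, J. Kulkarni and Z. S. Wu. Privately learning Markov random fields. *ICML*, 2020.
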